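# A Short Regret Proof for Learning with Stochastic Inputs and Adversarial Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazaric and Munos showed that a hypothesis space of VC-dimension $d$ can be learned online with regret $O(\sqrt{nd\log n})$, with high probability, when the inputs are i.i.d. and the labels are adversarial. We give a short proof of their theorem, for their own forecaster and with smaller constants. It rests on one observation: if two hypotheses disagree for the $(r+1)$-th time at round $u$, the probability that all $r$ earlier disagreements came after round $u/2$ is at most $2^{-r}$. This estimate is the same at every time scale, so a single union bound controls all the epochs of the forecaster. The proof needs no uniform convergence theorem, no tuned initial phase and no union bound over epochs.

*Key words:* online learning, hybrid stochastic-adversarial learning, exchangeability

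## 1. Introduction

**Motivation and relevance.** An adversary who controls both inputs and labels can force linear regret even on thresholds over an interval (Littlestone, 1988). Lazaric & Munos (2012) proved that this difficulty disappears when the inputs are random: a finite VC-dimension is then enough, whatever the labels. Their theorem is the basic positive result of hybrid online learning, and it is useful to know how little its proof requires.

**Definition of the general problem.** Inputs are drawn independently from an unknown distribution and labeled by an adversary. In each round the learner predicts with a hypothesis from a space $\mathcal H$. Its regret $R_n$ is the number of mistakes it makes in $n$ rounds in excess of the best hypothesis in hindsight.

**Results so far.** The EStochAd forecaster of Lazaric & Munos (2012) runs exponential weights on a finite subset of $\mathcal H$, which it rebuilds whenever the time doubles. It is told neither the horizon $n$ nor the confidence level $\alpha$. Their main result (Theorem 3 there) is that, for $d=VC(\mathcal H)$, with probability at least $1-\alpha$,

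$$
R_n\le (18+17\sqrt2)\sqrt{nd\log\frac{en}{d}}+9(2+\sqrt2)\sqrt{n\log\frac{12(\lfloor\log_2 n\rfloor+1)}{\alpha}}. \tag{1}
$$

Their proof applies the Vapnik–Chervonenkis inequality twice in every epoch. The simplest later argument we know is that of Beygelzimer et al. (2011). It uses a random permutation instead, but it analyzes a different forecaster, whose initial phase is tuned to $n$, $d$ and $\alpha$.

**Contributions.** We prove (1) for the unmodified EStochAd forecaster, with constants $11$ and $5$ in place of about $42$ and $31$. The only results we quote in the proof are Sauer's lemma and the Hoeffding–Azuma inequality.

The forecaster and the regret decomposition are due to Lazaric and Munos. Permuting the sample and taking a union bound over patterns is classical (Vapnik & Chervonenkis, 1971), and Beygelzimer et al. applied it to pairs of hypotheses as we do. Our contribution is the form of Lemma 2. Rather than splitting the sample at a prescribed round, we let each pair of hypotheses determine its own split. The horizon and the epochs then drop out of the probability estimate.

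**Outline.** Section 2 fixes the setting, and Section 3 contains the whole proof. Section 4 carries it over to multi-label classification and regression. Section 5 compares it with earlier arguments, and Section 6 concludes.

## 2. The Problem

**Notation.** Let $\mathcal H$ be a nonempty set of functions $h:\mathcal X\to\{0,1\}$. The *pattern* of $h$ on $x_1,\dots,x_n$ is the vector $(h(x_1),\dots,h(x_n))$. The growth function $\Pi(n)$ is the largest number of patterns that $\mathcal H$ has on $n$ points. It is nondecreasing, and if $VC(\mathcal H)=d$, then (Sauer, 1972)

$$
\Pi(n)\le (en/d)^d\qquad\text{for } n\ge d\ge1. \tag{2}
$$

Logarithms are natural unless a base is shown. As usual, the events we consider are assumed measurable.

**The protocol.** The inputs $x_1,x_2,\dots$ are i.i.d. At round $t$ the input $x_t$ is shown. The adversary picks a label $y_t$ while the learner draws a hypothesis $h_t$ from a distribution $p_t$. The label is then disclosed. With $\ell_t(h)=\mathbb I\{h(x_t)\ne y_t\}$, the regret is

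$$
R_n=\sup_{h\in\mathcal H}\sum_{t=1}^n\big(\ell_t(h_t)-\ell_t(h)\big).
$$

The adversary may be non-oblivious: $y_t$ can depend on the whole past and on $x_t$, but not on the draw of $h_t$. Hence $\bar\ell_t=\sum_g p_t(g)\ell_t(g)$ is the conditional mean of $\ell_t(h_t)\in[0,1]$ given the past, $p_t$, $x_t$ and $y_t$. The Hoeffding–Azuma inequality (Cesa-Bianchi & Lugosi, 2006, Lemma A.7) therefore gives, with probability at least $1-\alpha/2$,

$$
\sum_{t=1}^n\big(\ell_t(h_t)-\bar\ell_t\big)\le\sqrt{\frac n2\log\frac2\alpha}. \tag{3}
$$

## 3. Analysis of the Hybrid Stochastic-Adversarial Algorithm

### 3.1. Finite hypothesis space

The exponentially weighted forecaster (EWF) on a finite set $G$ starts with unit weights. At round $t$ it takes $p_t$ proportional to the weights, and then multiplies the weight of each $g$ by $e^{-\eta\ell_t(g)}$. We include its standard guarantee (Littlestone & Warmuth, 1994; Cesa-Bianchi & Lugosi, 2006) for completeness.

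**Lemma 1.** *Run the EWF on $G$ for at most $m$ rounds with $\eta=\sqrt{2\log|G|/m}$. For any losses in $[0,1]$ and any $g\in G$,*

$$
\sum_t\big(\bar\ell_t-\ell_t(g)\big)\le\sqrt{2m\log|G|}.
$$

*Proof.* The case $|G|=1$ is trivial, so assume $\eta>0$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, round $t$ multiplies the total weight by at most $1-\eta\bar\ell_t+\eta^2/2\le e^{-\eta\bar\ell_t+\eta^2/2}$. The total starts at $|G|$ and is never below the weight of $g$. Thus

$$
-\eta\sum_t\ell_t(g)\le\log|G|-\eta\sum_t\bar\ell_t+\frac{m\eta^2}{2},
$$

and dividing by $\eta$ gives the claim. □

### 3.2. Infinite hypothesis space

To replace $\mathcal H$ by a finite set, we show that hypotheses which have agreed so far continue to agree, up to a few exceptions, until the time has doubled.

**Lemma 2.** *Let $n,r\ge1$ be integers and let $N=\Pi(n)$. With probability at least $1-\binom N2 2^{-r}$, the following holds for all $h,g\in\mathcal H$ and all $s\in\{1,\dots,n\}$. If $h(x_t)=g(x_t)$ for every $t<s$, then $h(x_t)\ne g(x_t)$ for at most $r$ rounds $t\le n$ with $t<2s$.*

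*Proof.* Shuffling $x_1,\dots,x_n$ does not change their law. It is therefore enough to consider $n$ fixed points, not necessarily distinct, presented in uniformly random order. On these points $\mathcal H$ has at most $N$ patterns, which are fixed before the order is drawn.

Take two patterns that differ on more than $r$ of the points; no other pair can violate the claim. The rounds $\tau_1<\tau_2<\cdots$ at which they differ form a uniformly random subset of $\{1,\dots,n\}$ of a given size. A violation requires $s\le\tau_1$ and $\tau_{r+1}<2s$ for some $s$, and hence $\tau_1>\tau_{r+1}/2$.

Given $\tau_{r+1}=u$, the set $\{\tau_1,\dots,\tau_r\}$ is a uniformly random $r$-subset of $\{1,\dots,u-1\}$. The number $a$ of these integers that exceed $u/2$ is at most $(u-1)/2$, so

$$
\mathbb P\big[\tau_1>u/2\ \big|\ \tau_{r+1}=u\big]=\binom ar\Big/\binom{u-1}{r}\le\Big(\frac a{u-1}\Big)^r\le2^{-r}.
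$$

Average over $u$ and take a union bound over the pairs of patterns. □

### 3.3. The EStochAd forecaster

> **Algorithm 1: EStochAd (Lazaric & Munos, 2012).** For each epoch $k=0,1,2,\dots$:
>
> 1. Form a grid $H^{(k)}\subseteq\mathcal H$ by choosing one arbitrary hypothesis for each pattern on $x_1,\dots,x_{2^k-1}$. For $k=0$ this is a single hypothesis.
> 2. In rounds $2^k\le t<2^{k+1}$, run a fresh EWF on $H^{(k)}$ with $\eta_k=\sqrt{2\log|H^{(k)}|/2^k}$.

**Theorem 1.** *For every $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, EStochAd satisfies*

$$
R_n\le 11\sqrt{n\log\Pi(n)}+5\sqrt{n\log\frac2\alpha}. \tag{4}
$$

*In particular, if $VC(\mathcal H)=d$ and $n\ge d\ge1$, then with the same probability*

$$
R_n\le 11\sqrt{nd\log\frac{en}d}+5\sqrt{n\log\frac2\alpha}. \tag{5}
$$

*Proof.* Let $N=\Pi(n)$ and $r=\lceil\log_2(N^2/\alpha)\rceil$. With probability at least $1-\alpha$, both (3) and the conclusion of Lemma 2 hold. We work on this event.

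For $0\le k\le\log_2n$, let $I_k$ be the set of rounds $t\le n$ in epoch $k$. Take any $h\in\mathcal H$, and let $g_k\in H^{(k)}$ be the hypothesis that agrees with $h$ before round $2^k$. Then

$$
\begin{aligned}
\sum_{t\in I_k}\big(\bar\ell_t-\ell_t(h)\big)
&=\sum_{t\in I_k}\big(\bar\ell_t-\ell_t(g_k)\big)+\sum_{t\in I_k}\big(\ell_t(g_k)-\ell_t(h)\big)\\
&\overset{\text{(a)}}{\le}\sqrt{2^{k+1}\log N}+\min\{2^k,r\}\\
&\overset{\text{(b)}}{\le}2^{k/2}\big(\sqrt{2\log N}+\sqrt r\big).
\end{aligned}
$$

(a) The first sum is bounded by Lemma 1, since $|H^{(k)}|\le N$. The second has at most $2^k$ terms, each at most $1$. By Lemma 2 with $s=2^k$, at most $r$ of them are nonzero.

(b) The minimum of two numbers is at most their geometric mean.

Summing over the epochs with $\sum_k2^{k/2}\le(2+\sqrt2)\sqrt n$, and adding (3), we obtain

$$
R_n\le(2+\sqrt2)\sqrt n\,\big(\sqrt{2\log N}+\sqrt r\big)+\sqrt{\frac n2\log\frac2\alpha}.
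$$

Finally, $r\le\log_2(2N^2/\alpha)\le3\log N+\frac32\log\frac2\alpha$. This gives (4), because $(2+\sqrt2)(\sqrt2+\sqrt3)<11$ and $(2+\sqrt2)\sqrt{3/2}+\sqrt{1/2}<5$. Bound (5) follows from (2). □

Bound (5) implies (1). The condition $n\ge d$ is implicit in (1) as well, since (1) is derived from (2) and $\log(en/d)$ is negative for $n<d/e$. Bound (4) has no such restriction.

The proof uses only the exchangeability of the inputs, and it is unchanged if the adversary sees all the inputs in advance. Step (a) also shows that the total cost of using the grids in place of $\mathcal H$ is at most $r\log_2(2n)$, which is polylogarithmic in $n$ for fixed $d$ and $\alpha$.

## 4. Extensions

This section is not needed for Theorem 1. It shows that Lemma 2 also covers two of the extensions in Lazaric & Munos (2012).

### 4.1. Multi-label classification

The proof of (4) uses two facts about the losses: they lie in $[0,1]$, and $\ell_t(h)$ depends on $h$ only through $h(x_t)$. So (4) holds for any finite label set. With $M\ge2$ labels and Natarajan dimension $d$, one has $\Pi(n)\le(enM^2/(2d))^d$ for $n\ge d\ge1$ (Haussler & Long, 1995). Substituting this in (4) recovers Theorem 4 of Lazaric & Munos (2012).

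### 4.2. Regression

Let $\mathcal F$ be a set of functions $f:\mathcal X\to[0,1]$ of pseudo-dimension $V$. That is, the indicators $(x,y)\mapsto\mathbb I\{f(x)\ge y\}$ have VC-dimension $V$. Suppose that $\ell_t(f)\in[0,1]$ is a $1$-Lipschitz function of $f(x_t)$, chosen by the adversary and disclosed after the round. In epoch $k$ of Algorithm 1, let the grid contain one $f\in\mathcal F$ for each pattern of $\lfloor2^kf\rfloor$ on the past inputs.

**Theorem 2.** *Let $n\ge V\ge1$ and $N=(en^2/V)^V\log_2(2n)$. With probability at least $1-\alpha$, this forecaster satisfies*

$$
R_n\le11\sqrt{n\log N}+5\sqrt{n\log(4/\alpha)}.
$$

*Proof.* For $2^k\le n$, the pattern of $\lfloor2^kf\rfloor$ on $n$ points is determined by the bits $\mathbb I\{f(x_t)\ge j2^{-k}\}$ with $t\le n$ and $1\le j\le2^k$. There are at most $n^2$ such bits. By (2), the class $\{\lfloor2^kf\rfloor:f\in\mathcal F,\ 0\le k\le\log_2n\}$ has at most $N$ patterns on $n$ points, and $N$ also bounds the size of each grid used up to round $n$.

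Apply Lemma 2 to this class with $r=\lceil\log_2(N^2/\alpha)\rceil$. Every $f$ is then within $2^{-k}$ of its grid representative in all but at most $r$ rounds of $I_k$. Their cumulative losses on $I_k$ thus differ by at most $\min\{2^k,r+1\}$. The proof of Theorem 1 now applies with $r+1\le\log_2(4N^2/\alpha)$ in place of $r$. □

For this choice of grid, we obtain the rate of Theorem 6 of Lazaric & Munos (2012) without Pollard's inequality or Haussler's covering bound.

## 5. Related Works

The analyses based on finite grids share the EWF bound and Sauer's lemma, and the high-probability ones also use a martingale inequality such as (3). They differ in how they show that a grid built from the past remains accurate in the future.

Lazaric & Munos (2012) pass from the disagreement of two hypotheses on past inputs to their expected disagreement, and from there to their disagreement in the current epoch. Each passage invokes the VC inequality. The usual proof of that inequality already contains a permutation and a union bound over patterns, together with a ghost sample and a concentration bound. A further union bound then combines the epochs. Lemma 2 keeps only the permutation and one union bound.

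The closest argument is that of Beygelzimer et al. (2011, Theorem 5), also presented by Bubeck & Cesa-Bianchi (2012, Section 4.3). It is stated for stochastic contextual bandits, but its approximation step does not involve the labels. The forecaster gives up the first $m$ rounds and builds one grid from them. Two patterns that differ on $j$ of the $n$ inputs agree on the first $m$ with probability at most $e^{-jm/n}$. A union bound over pairs then bounds the overhead by $m+nL/m$, where $L=2d\log(en/d)+\log(2/\alpha)$, and $m$ is tuned to $\sqrt{nL}$.

This yields a bound for one horizon and one confidence level. Removing the horizon by the doubling trick adds restarts and a division of the failure probability among them, and the resulting forecaster still depends on $\alpha$. In Lemma 2 the estimate $2^{-r}$ involves none of $j$, $m$ and $n$. There is no initial phase to pay for and no trade-off to balance, and we obtain (1) directly for one forecaster and every choice of $n$ and $\alpha$.

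The factor $2^{-r}$ is familiar from the double-sampling proof of the $\varepsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989), where the sample is cut into two prescribed halves. That argument could be applied to each epoch separately, with a union bound over epochs. Lemma 2 is a version of it that holds for all cuts at once at no extra cost, because the cut is placed at $\tau_{r+1}/2$. We are not aware of an earlier use of this conditioning in hybrid learning.

Other work pursues more general or computational goals with heavier tools. Wu et al. (2023a) combine a symmetry argument with data-dependent epochs to handle changing distributions, and recover the rate of (1) in expectation for a known horizon. Wu et al. (2023b) build sequential covers for exchangeable inputs from the one-inclusion graph predictor and a reversed martingale. Wu & Szpankowski (2026) reduce the log-size of such covers to $O(d\log n+\log(1/\alpha))$ by weighting patterns with counts of Boolean subcubes. These covers also give fast rates under the logarithmic loss, which we do not address. Buzaglo & Hazan (2026) give an oracle-efficient forecaster whose bound on expected regret is within a factor $O(\log^2n)$ of the rate in (1).

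## 6. Conclusions

The theorem of Lazaric and Munos needs only one fact about random inputs beyond the standard finite-class analysis and Sauer's lemma. Given the round of one disagreement between two hypotheses, the earlier disagreements are spread uniformly over the past, so they are unlikely all to be recent. This fact controls every epoch of EStochAd at once, improves the constants, and applies equally to multi-label classification and regression.
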